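\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fu}{\mathfrak u}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\tM}{\tilde M}
\newcommand{\tR}{\tilde R}
\newcommand{\tY}{\tilde Y}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{\textbf{No Spurious Local Minima in Quadratic Parametrizations with Symmetry: A Dimension-Free Geometric Analysis}}
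\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algebraic condition under which a nonconvex problem has the benign landscape of low rank matrix factorization. Let $q$ be the moment map of a real reductive representation. This covers matrix factorizations, the Gram matrices of a tensor, and every system of quadratic forms whose span is closed under double commutators. For every smooth convex $f$ whose Hessian respects the symmetry of $q$, we prove that 1) all second-order critical points of $f(q(x))$ are global minima, and 2) approximate second-order critical points are approximately optimal. The bounds are polynomial and involve no rank, eigengap or strong convexity parameter. They depend on $q$ through a single norm, which is $1$ for matrix factorization and at most $k$ for tensors of order $k$, in all dimensions. For sensing problems, we show that $1/3$ is the exact restricted isometry threshold for the whole class. We also settle the landscape of Gaussian one-bit matrix sensing with the logistic loss, using a number of samples proportional to the number of parameters.
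\end{abstract}

\section{Introduction}

Local search solves many nonconvex problems that have no visible convex structure. The usual explanation is geometric: every local minimum is global, and every other critical point has a direction of negative curvature \cite{GHJY}. Such statements are mostly proved one problem at a time, by guessing that direction from a formula for the solutions.

Ge, Jin and Zheng \cite{GJZ} showed that a single guess serves for the standard low rank problems. They compare the factor $U$ with the nearest rotation of the true factor. They ended by asking how to decide that two problems share a landscape, and suggested that the answer involves their symmetry and the Hessians of their convex losses. They also singled out one-bit matrix sensing as a problem beyond their assumptions on the Hessian.

We study the question for problems of the form
\begin{equation}\label{eq:obj}
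\min_{x\in\R^n}\quad F(x)=f(q(x))+\lambda\|x\|^2 ,
\end{equation}
where $f$ is convex, $q$ is a homogeneous quadratic map, and the weight decay $\lambda\ge0$ is optional. Low rank problems take $q=UU^\top$ or $q=UV^\top$. For general $q$ the problem is NP-hard. {\bf Which structure of $q$ and $f$ is responsible for a benign landscape?} We show that a commutation relation suffices.

\begin{theorem}[informal]
Let $q$ be a moment map (Definition~\ref{def:moment}).
\begin{enumerate}\itemsep=0pt
\item If the Hessian of $f$ is invariant under the symmetry of $q$, then $F$ has no spurious local minima and satisfies a strict saddle property with polynomial, dimension-free parameters.
\item The same holds for recovering $q(x^\star)$ from linear measurements with restricted isometry constant below $1/3$. No larger constant works for all moment maps.
\item For one-bit Gaussian measurements and the logistic loss, every second-order critical point estimates $q(x^\star)$ at the parametric rate.
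\end{enumerate}
\end{theorem}

One special case needs no terminology. Let $A_1,\dots,A_k$ be symmetric matrices, orthonormal for the trace inner product, such that
\begin{equation}\label{eq:triple}
[[A_i,A_j],A_l]\in\operatorname{span}\{A_1,\dots,A_k\}\qquad\text{for all }i,j,l.
\end{equation}
Then $\sum_i(x^\top A_ix-b_i)^2$ has a benign landscape for every $b$, whether or not the equations are solvable. Condition \eqref{eq:triple} can be tested by linear algebra, and orthonormality can be arranged by recombining the equations.

In this generality the solutions need not be rotations of one another, and no formula for them is available. We therefore build the direction of improvement without reference to a solution. At a point with small gradient, we ask whether two explicit subspaces span $\R^n$. If they do not, a vector orthogonal to both, corrected by an infinitesimal rotation, has negative curvature. If they do, the point is nearly optimal. The second implication is algebraic and needs no bound on the angle between the subspaces. This is why the estimates do not deteriorate with the dimension.

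\begin{corollary}[informal]
In all three cases, local search from an arbitrary starting point succeeds in polynomially many iterations. In the first two, the iteration bound has no explicit dependence on the dimension.
\end{corollary}

\subsection{Related Works}

For $UU^\top$ and $UV^\top$, benign landscapes under restricted isometry or restricted conditioning are well understood \cite{BNS,GJZ,ZLTW,MZ}. For $UU^\top$ the sharp constant is $1/2$ \cite{ZSL,Zhang}, so our universal constant does not improve that case. Recent extensions treat rank-one measurements \cite{McRae} and tubal tensor factorizations \cite{AHLL}. Symmetry is an organizing principle in \cite{LLA,ZQW}, and \cite{LKB} studies how a parametrization maps critical points. Ha, Liu and Barber \cite{HLB} showed that second-order critical points of $f(UV^\top)$ are fixed points of projected gradient descent, and deduced a guarantee for condition number below $2$. Lemma~\ref{lem:compare} extends their principle to all moment maps and to approximate critical points. The landscape results we know for one-bit losses assume restricted conditioning or are local \cite{ZLTW,BL}.

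Exact critical points of the squared norm of a moment map are a classical subject. For unitary representations and the squared distance, the absence of spurious local minima follows from the work of Kirwan and Ness \cite{Kirwan,Ness}, and we do not claim it as new. See \cite{Sjamaar} for the related local convexity theory, \cite{HSS} for real groups, and \cite{MNSV} for an application to frames. The closest argument to ours is that of Vergne and Walter \cite[Propositions 3.12 and 3.13]{VW}, who build on Ressayre \cite{Ressayre}. They derive a spanning condition from second-order information at a facet of a moment cone, and show that it implies a valid linear inequality. Lemma~\ref{lem:cert} is a real version of the latter step, with a threshold. These works concern exact critical points and give no bounds on approximate ones.

Quantitative results on moment maps mostly analyze algorithms that move along a group orbit \cite{B18,B19,DSW}. The general estimates of \cite{B19} relating small gradients to near optimality involve a weight margin, which is exponentially small already for tensors of order three \cite{FR}. Our bounds concern the Euclidean objective \eqref{eq:obj} at every point, and involve no margin.

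\paragraph{Organization}
Section~\ref{sec:prelim} defines moment maps and Section~\ref{sec:results} states the results. Section~\ref{sec:frame} develops the framework for losses that respect the symmetry, and Section~\ref{sec:compare} reduces other losses to that case. Section~\ref{sec:runtime} bounds the running time. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

For matrices, $\|\cdot\|$, $\fn{\cdot}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $\la A,A'\ra=\tr(A^\top A')$ and $[A,A']=AA'-A'A$. Derivatives of $f$ are taken with respect to this inner product, and $Z:\cH:Z$ means $\la Z,\cH(Z)\ra$. The notation $O(\cdot)$ hides only absolute constants.

\subsection{Moment Maps}

\begin{definition}\label{def:moment}
A \emph{symmetry structure} consists of a subspace $\fg\subseteq\R^{d\times d}$, closed under transposes and commutators, and a linear map $\pi:\fg\to\R^{n\times n}$ that preserves both operations. Let $\fp$ and $\fk$ be the symmetric and skew-symmetric matrices in $\fg$. For $u,v\in\R^n$, define $q(u,v)\in\fg$ by
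\[
\la q(u,v),A\ra=u^\top\pi(A)v\qquad\text{for all }A\in\fg .
\]
The \emph{moment map} is $q(x)=q(x,x)\in\fp$. We fix a number $N\ge1$ with $\|q(u,v)\|_*\le N\|u\|\|v\|$ for all $u,v$.
\end{definition}

The following table gives examples. Tuples stand for block diagonal matrices, $J=\diag(I,-I)$, and $T_{(j)}$ is the $j$-th unfolding of a tensor $T$ of order $k$.

\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llllc}
Model & Elements of $\fg$ & Action $\pi$ & $q$ & $N$\\\hline
PSD low rank & any $A$ & $AU$ & $UU^\top$ & $1$\\
Indefinite low rank & any $A$ & $(AU,-A^\top V)$ & $UU^\top-VV^\top$ & $1$\\
Asymmetric low rank & $A=-JA^\top J$ & $A\binom UV$ & $\left(\begin{smallmatrix}0&UV^\top\\VU^\top&0\end{smallmatrix}\right)$ & $1$\\
Frames & $(A,D)$, $D$ diagonal & $AU+UD$ & $(UU^\top,\diag(U^\top U))$ & $2$\\
Layer imbalances & $(A_0,\dots,A_k)$ & $(A_jW_j-W_jA_{j-1})_j$ & $(W_jW_j^\top-W_{j+1}^\top W_{j+1})_j$ & $2$\\
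Tensor marginals & $(A_1,\dots,A_k)$ & $\sum_j T\times_jA_j$ & $(T_{(j)}T_{(j)}^\top)_j$ & $k$
\end{tabular}
\end{center}

In the fifth row $W_0=W_{k+1}=0$. Complex versions are obtained by identifying $\C$ with $\R^2$. Under \eqref{eq:triple}, take $\fp=\operatorname{span}\{A_i\}$, $\fg=\fp+\operatorname{span}[\fp,\fp]$ and $\pi=\mathrm{id}$. The Jacobi identity shows that this is a symmetry structure. It has $q(x)=\sum_i(x^\top A_ix)A_i$, and $N=\sqrt n$ is always valid.

The definition gives $q(u,v)^\top=q(v,u)$ and $\|\pi(A)\|\le N\|A\|$. Pairing with an arbitrary element of $\fg$ shows that
\begin{equation}\label{eq:equiv}
[A,q(u,v)]=q(\pi(A)u,v)-q(u,\pi(A)^\top v).
\end{equation}
In particular $q(e^{\pi(K)}x)=e^Kq(x)e^{-K}$ for $K\in\fk$.

We also use the root decomposition. Let $\fa\subseteq\fp$ be a maximal subspace of commuting matrices. The operators $[A,\cdot]$, $A\in\fa$, are self-adjoint and commute. Hence $\fg$ is the orthogonal sum of their joint eigenspaces
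\[
\fg_\alpha=\{E\in\fg:[A,E]=\alpha(A)E\text{ for all }A\in\fa\}.
\]
The nonzero linear forms $\alpha$ that occur are the \emph{roots}. We have $\fg_\alpha^\top=\fg_{-\alpha}$, so
\begin{equation}\label{eq:root}
[E-E^\top,A]=-\alpha(A)(E+E^\top)\qquad(E\in\fg_\alpha,\ A\in\fa).
\end{equation}
For such $E$ and $A$, the matrix $\pi(E)$ maps the $t$-eigenspace of $\pi(A)$ into the $(t+\alpha(A))$-eigenspace, and $E$ acts in the same way on the eigenspaces of $A$. An element of $\fa$ is \emph{regular} if no root vanishes on it. Regular elements are dense in $\fa$. A matrix in $\fp$ that commutes with a regular element lies in $\fg_0\cap\fp$, which equals $\fa$ by maximality.

\subsection{Optimality Conditions}

Let $M=q(x)$, $R=\nabla f(M)$ and $\cH=\nabla^2f(M)$. For $\lambda=0$,
\begin{equation}\label{eq:deriv}
\nabla F(x)=2\pi(R)x,\qquad
\Delta^\top\nabla^2F(x)\Delta=2\Delta^\top\pi(R)\Delta+Z:\cH:Z,
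\end{equation}
where $Z=q(\Delta,x)+q(x,\Delta)$. A \emph{second-order critical point} has $\nabla F(x)=0$ and $\nabla^2F(x)\succeq0$. Every local minimum is one. In the approximate version below, $c\in(0,1)$ is an absolute constant fixed in Section~\ref{sec:frame}.

\begin{definition}\label{def:crit}
Let $\epsilon\in[0,1]$ and $B>0$. A point $x$ is \emph{$(\epsilon,B)$-critical} if $\|x\|\le B$ and
\[
\|\nabla F(x)\|\le B^3(c\epsilon/N^3)^7,\qquad
\lambda_{\min}(\nabla^2F(x))\ge-B^2(c\epsilon/N^3)^3 .
\]
\end{definition}

\section{Problems with Symmetry and Our Results}\label{sec:results}

Throughout, $q$ is an arbitrary moment map and $F$ is given by \eqref{eq:obj}.

\subsection{Compatible Losses}

\begin{definition}
A convex $C^3$ function $f$ on $\fp$ is \emph{compatible} if $f=h-\la Y,\cdot\ra$, where $Y\in\fp$ and $h(e^KMe^{-K})=h(M)$ for all $K\in\fk$ and $M\in\fp$. It is \emph{$\ell$-smooth at scale $B$}, where $\ell\ge1$, if on the ball $\fn M\le4NB^2$ its Hessian has norm at most $\ell$ and is $(\ell/B^2)$-Lipschitz.
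\end{definition}

Equivalently, the Hessian of $f$ is invariant under these rotations; to obtain $h$, average $f$ over the closed group they generate. The linear term is arbitrary, so $F$ itself may have no continuous symmetry. Examples are $\fn{M-Y}^2$ and $\tr e^M-\la Y,M\ra$, or any smooth convex spectral function plus a linear term.

\begin{theorem}\label{thm:main}
Let $f$ be compatible. Then 1) every second-order critical point of $F$ is a global minimum; 2) if $f$ is $\ell$-smooth at scale $B$, every $(\epsilon,B)$-critical point satisfies
\[
F(x)\le\min_{\|y\|\le B}F(y)+\ell B^4\epsilon .
\]
\end{theorem}

So each point in the ball has a large gradient, has significant negative curvature, or is nearly optimal. The last alternative cannot be replaced by closeness to a minimizer. For $q(x)=x_1^2-\eta x_2^2$ and $F=(q+\eta)^2$, the origin is arbitrarily close to satisfying the second-order conditions as $\eta\downarrow0$, yet all minimizers have norm at least $1$.

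\subsection{Sensing}

Let $M^\star=q(x^\star)$. We observe $b_i=\la A_i,M^\star\ra+\xi_i$ for $i=1,\dots,m$, and use the loss
\[
f(M)=\frac1{2m}\sum_{i=1}^m(\la A_i,M\ra-b_i)^2 .
\]
The role of matrices of rank $2r$ is played by the cone $\cC=\{q(x)-q(y):x,y\in\R^n\}$. Let $\cC_1$ be its intersection with the Frobenius unit ball.

\begin{definition}
The measurements satisfy \emph{$\delta$-RIP} if $\big|\frac1m\sum_i\la A_i,Z\ra^2-\fn Z^2\big|\le\delta\fn Z^2$ for all $Z\in\cC$. The \emph{noise level} is $\nu=\sup_{Z\in\cC_1}\frac1m\sum_i\xi_i\la A_i,Z\ra$.
\end{definition}

\begin{theorem}\label{thm:sense}
Assume $\delta$-RIP with $\delta<1/3$, and let $B\ge\|x^\star\|$. Every $(\epsilon,B)$-critical point satisfies
\[
\fn{q(x)-M^\star}\le\frac{2\nu}{1-3\delta}+\sqrt{\frac{2\lambda\|x^\star\|^2+4B^4\epsilon}{1-3\delta}} .
\]
In particular, without noise or weight decay, all second-order critical points satisfy $q(x)=M^\star$. Conversely, for every $\delta\in(1/3,1)$ there is a moment map and a noiseless $\delta$-RIP instance with $\lambda=0$ that has a spurious strict local minimum.
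\end{theorem}

\subsection{One-Bit Sensing}

Let $A_1,\dots,A_m$ be independent standard Gaussian vectors in $\fp$, and let $\psi(u)=\log(1+e^u)$. We observe independent bits $b_i\in\{0,1\}$ with $\Pr[b_i=1\mid A_i]=\psi'(\la A_i,M^\star\ra)$. The negative log-likelihood is
\[
f(M)=\frac1m\sum_{i=1}^m\big[\psi(\la A_i,M\ra)-b_i\la A_i,M\ra\big].
\]
Its curvature decays to zero along rays, so no global restricted condition number exists. Let $\omega=\E\sup_{Z\in\cC_1}\la A_1,Z\ra$ be the Gaussian width of $\cC_1$.

\begin{theorem}\label{thm:bit}
For every $\beta>0$ there is a constant $C_\beta$ with the following property. Suppose $\fn{M^\star}\le\beta$, $t\ge1$ and $m\ge C_\beta(\omega^2+t)$. With probability at least $1-4e^{-t}$, every $(\epsilon,B)$-critical point with $B\ge C_\beta\|x^\star\|$ and $B^4\epsilon\le1/C_\beta$ satisfies
\[
\fn{q(x)-M^\star}^2\le C_\beta\Big(\frac{\omega^2+t}{m}+\lambda\|x^\star\|^2+B^4\epsilon\Big).
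\]
\end{theorem}

For $d_1\times d_2$ matrices factored with $r$ columns, $\omega^2=O((d_1+d_2)r)$. Thus, at any fixed signal strength, all local minima of the unregularized logistic loss in $(U,V)$ have squared error of order $(d_1+d_2)r/m$. This answers the one-bit question of \cite{GJZ} in the Gaussian logistic model.

\section{Framework for Compatible Losses}\label{sec:frame}

We first normalize Theorem~\ref{thm:main}. Replace $\fg$ by $\fg\oplus\R$, acting by $\pi(A)+tI$. This appends the coordinate $\|x\|^2$ to $q$, turns weight decay into a linear term of $f$, and at most doubles $N$. Next replace $F(x)$ by $F(Bx)/(\ell B^4)$.

We may therefore assume that $\lambda=0$ and $\|x\|\le1$, and that $\nabla^2f$ has norm at most $1$ and is $1$-Lipschitz on the ball of radius $2N$. For $\tau\in(0,1]$ put $s=c_0\tau/N$, where $c_0$ is a sufficiently small absolute constant. We will prove
\begin{equation}\label{eq:goal}
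\|\nabla F(x)\|\le s^7,\quad\nabla^2F(x)\succeq-s^3I
\quad\Longrightarrow\quad F(x)\le\min_{\|y\|\le1}F(y)+11N^2\tau .
\end{equation}
Taking $\tau=\epsilon/(11N^2)$ and $c=c_0/88$ gives part 2 for $\epsilon>0$. Letting $\epsilon\to0$ covers $\epsilon=0$, and part 1 follows because $B$ is then arbitrary.

Write $f=h-\la Y,\cdot\ra$, and keep the notation $M,R,\cH$ of \eqref{eq:deriv}. The proof has three steps.
\begin{enumerate}\itemsep=0pt
\item Round $M$ and $R$ to commuting matrices.
\item Find a direction of improvement whenever a spanning condition fails.
\item Show that the spanning condition certifies near optimality.
\end{enumerate}
The lemmas of this section are proved in Appendix~\ref{app:frame}.

\paragraph{Rounding}
At an exact critical point, $M$ and $R$ commute by \eqref{eq:equiv}. An approximate critical point may be far from every exact one, so we leave $x$ alone and round only the two matrices. The rounded $\tM$ need not lie in the image of $q$.

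\begin{lemma}\label{lem:round}
Suppose $\|\nabla F(x)\|\le s^7$. There are a maximal commuting subspace $\fa\subseteq\fp$ and matrices $\tM,\tR,\tY\in\fa$, with $\tY$ regular, such that
\begin{equation}\label{eq:close}
\fn{R-\tR}\le2s^3,\quad\|\pi(\tR)x\|\le3Ns^3,\quad
\|M-\tM\|\le5c_0\tau^2,\quad\fn{M-\tM}\le3c_0\tau .
\end{equation}
The function $\tilde f=h+\frac\tau2\fn{\cdot}^2-\la\tY,\cdot\ra$ has gradient $\tR$ at $\tM$. Its Hessian $\tilde\cH$ at $\tM$ satisfies $\cH+\frac\tau2I\preceq\tilde\cH\preceq2I$. For each root $\alpha$ there is $h_\alpha>0$ with
\begin{equation}\label{eq:eig}
\tilde\cH(E+E^\top)=h_\alpha(E+E^\top)\quad(E\in\fg_\alpha),\qquad
\alpha(\tY)=h_\alpha\alpha(\tM)-\alpha(\tR).
\end{equation}
\end{lemma}

\paragraph{Direction of Improvement}
Let $V_+$ be the sum of the eigenspaces of $\pi(\tR)$ with eigenvalue at least $-2\tau$. Let $\tx\in V_+$ be the projection of $x$ onto the eigenspaces with eigenvalue in $[-\tau,\tau]$. Let $\fu$ be the sum of the $\fg_\alpha$ with $\alpha(\tY)<0$. The spanning condition is
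\begin{equation}\label{eq:span}
V_++\pi(\fu)\tx=\R^n .
\end{equation}

Suppose it fails. Take a unit vector $v$ orthogonal to both subspaces, and let $E=q(v,\tx)$. Then $E\perp\fu$. Moreover, if $\alpha(\tR)\ge-\tau$, including the case $\alpha=0$, then $\pi(\fg_\alpha)\tx\subseteq V_+$ and so $E\perp\fg_\alpha$. Hence
\[
E=\sum_{\alpha\in\mathcal I}E_\alpha,\qquad E_\alpha\in\fg_\alpha,\qquad
\mathcal I=\{\alpha:\alpha(\tY)>0,\ \alpha(\tR)<-\tau\}.
\]
The direction $v$ makes the first Hessian term in \eqref{eq:deriv} negative, but the second term may outweigh it. We correct $v$ so that, in the rounded problem, the gradient of the loss changes only by a rotation to first order.

\begin{definition}\label{def:dir}
The direction of improvement is
\[
\Delta=v+\pi(K)x,\qquad K=\sum_{\alpha\in\mathcal I}\frac{h_\alpha}{\alpha(\tY)}\,(E_\alpha-E_\alpha^\top).
\]
\end{definition}

\begin{lemma}[Main]\label{lem:main}
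If \eqref{eq:span} fails, then $\Delta\ne0$ and
\[
\Delta^\top\nabla^2F(x)\Delta\le-\frac{\tau^3}{32N^2}\|\Delta\|^2 .
\]
\end{lemma}

The eigengaps $\alpha(\tY)$ can be arbitrarily small, so $K$ can be very large. The proof shows that the negative curvature grows with $K$ as fast as all the error terms do.

\paragraph{Certificate of Optimality}
Call $W\in\fa$ \emph{aligned} if $\alpha(W)\alpha(\tY)\ge0$ for all roots $\alpha$. When $\fg=\R^{d\times d}$, this says that $W$ and $\tY$ have common eigenvectors, with eigenvalues in the same order.

\begin{lemma}\label{lem:cert}
If \eqref{eq:span} holds and $q(y)$ is aligned, then $\la\tR,q(y)\ra\ge-2\tau\|y\|^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the hypotheses of \eqref{eq:goal}. Since $s^3<\tau^3/(32N^2)$, Lemma~\ref{lem:main} shows that \eqref{eq:span} holds.

Let $y$ minimize $\tilde f\circ q$ over the unit ball, and let $W=q(y)$. The rotations $e^{t\pi(K)}$, $K\in\fk$, preserve the ball. Only the linear term of $\tilde f$ changes under them, so $\la\tY,e^{tK}We^{-tK}\ra$ is maximal at $t=0$. The first derivative vanishes for all $K$, which gives $[\tY,W]=0$ and hence $W\in\fa$. For $K=E-E^\top$ with $E\in\fg_\alpha$, the second derivative is
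\[
-\la[K,\tY],[K,W]\ra=-\alpha(\tY)\alpha(W)\fn{E+E^\top}^2 .
\]
So $W$ is aligned, and Lemma~\ref{lem:cert} gives $\la\tR,W\ra\ge-2\tau$.

Convexity and smoothness of $\tilde f$ give
\[
\tilde f(W)\ge\tilde f(\tM)+\la\tR,W-\tM\ra,\qquad
\tilde f(M)\le\tilde f(\tM)+\la\tR,M-\tM\ra+\fn{M-\tM}^2 .
\]
Since $\la\tR,M\ra=x^\top\pi(\tR)x\le3Ns^3$, we obtain
\[
\tilde f(M)-\tilde f(W)\le3Ns^3+2\tau+9c_0^2\tau^2\le3\tau .
\]

Finally, $\tilde f-f$ has Hessian $\tau I$. Its gradient at $\tM$ has norm at most $\fn{\tR-R}+\fn{M-\tM}\le\tau$. So it is $4N\tau$-Lipschitz on the ball of radius $N$, and varies by at most $8N^2\tau$ there. That ball contains the image of the unit ball under $q$. This proves \eqref{eq:goal}.
\end{proof}

\section{Handling Losses without Symmetry}\label{sec:compare}

Theorem~\ref{thm:main} allows an arbitrary linear term. This lets us replace a general loss, at any given point, by a compatible loss with the same gradient and more curvature. A compatible regularizer $Q$ can be carried along unchanged.

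\begin{lemma}\label{lem:compare}
Let $f$ be any $C^2$ function on $\fp$, let $Q$ be compatible, and let $x$ be $(\epsilon,B)$-critical for $(f+Q)\circ q+\lambda\|\cdot\|^2$. Put $M=q(x)$. Suppose $L\ge0$ and $Z:\nabla^2f(M):Z\le L\fn Z^2$ for all $Z\in\cC$. If $\frac L2\fn\cdot^2+Q$ is $\ell$-smooth at scale $B$, then for all $W=q(y)$ with $\|y\|\le B$,
\[
\la\nabla f(M),M-W\ra+Q(M)-Q(W)\le\frac L2\fn{M-W}^2+\lambda\|y\|^2+\ell B^4\epsilon .
\]
\end{lemma}

\begin{proof}
The function $\hat f(W)=\la\nabla f(M),W-M\ra+\frac L2\fn{W-M}^2+Q(W)$ is compatible. The matrix $Z$ in \eqref{eq:deriv} equals $q(x+\Delta/2)-q(x-\Delta/2)$, so it lies in $\cC$. Replacing $f+Q$ by $\hat f$ therefore keeps the gradient of the objective at $x$ and can only increase its Hessian. So $x$ remains $(\epsilon,B)$-critical. Apply Theorem~\ref{thm:main} to $\hat f$ and drop the nonnegative term $\lambda\|x\|^2$.
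\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sense}]
Let $D=\fn{M-M^\star}$. RIP gives $\la\nabla f(M),M-M^\star\ra\ge(1-\delta)D^2-\nu D$. Lemma~\ref{lem:compare} with $Q=0$, $L=1+\delta$, $\ell=2$ and $y=x^\star$ then yields
\[
\frac{1-3\delta}2D^2\le\nu D+\lambda\|x^\star\|^2+2B^4\epsilon .
\]
Solving for $D$ gives the bound.

For the converse, take $\fg=\R^{2\times2}$, acting on $\R^2$ by $\pi(A)=A+\frac{a-1}2\tr(A)I$, with $a>1$. Then $q(x)=xx^\top+\frac{a-1}2\|x\|^2I$. In a suitable orthonormal basis of $\fp$,
\[
q(x)=\rho\,(a,\cos\phi,\sin\phi),
\]
where $\rho=\|x\|^2/\sqrt2$ and $\phi$ is twice the polar angle of $x$. These are local coordinates away from $x=0$. Let $M^\star=(a,1,0)$. Measure the three coordinates with weights $1$, $1-\delta$ and $1+\delta$, so that $\delta$-RIP holds and
\[
2F=a^2(\rho-1)^2+(1-\delta)(\rho\cos\phi-1)^2+(1+\delta)\rho^2\sin^2\phi .
\]
The point $\phi=\pi$, $\rho=(a^2-1+\delta)/(a^2+1-\delta)$ is critical and has $F>0$. At this point
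\[
\partial_\rho^2F>0,\qquad\partial_\rho\partial_\phi F=0,\qquad\partial_\phi^2F=\rho(2\delta\rho-1+\delta).
\]
As $a\to\infty$, the last quantity tends to $3\delta-1>0$. So for large $a$ the point is a spurious strict local minimum.
\end{proof}

For one-bit sensing we use two further freedoms in Lemma~\ref{lem:compare}. The constant $L$ may depend on the point, and $W$ need not be the truth. We take $W$ to be a multiple of $M^\star$ chosen according to the local curvature. The proof is in Appendix~\ref{app:bit}.

\section{Runtime}\label{sec:runtime}

We use the guarantee of Nesterov and Polyak \cite{NP} for cubic regularization. Suppose $F\ge0$ has a $\rho$-Lipschitz Hessian on a ball whose interior contains $\{F\le F(x_0)\}$. Then the method, started at $x_0$, stays in this sublevel set. Within $O(1+\sqrt\rho\,F(x_0)\eta^{-3/2})$ iterations it finds a point with $\|\nabla F\|\le\eta$ and $\nabla^2F\succeq-\sqrt{\rho\eta}\,I$.

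\begin{corollary}\label{cor:run}
Let $x_0$ be arbitrary, $r_0\ge\max\{1,\|x_0\|\}$ and $\gamma\in(0,1)$. With a suitable $\lambda>0$, cubic regularization needs $\poly(N,r_0,f(q(x_0)),\ell_0,1/\gamma)$ iterations to find $x$ with the following guarantee.
\begin{enumerate}\itemsep=0pt
\item If $f\ge0$ is compatible, with second and third derivatives bounded by $\ell_0$, then $f(q(x))\le\min_{\|y\|\le r_0}f(q(y))+\gamma$.
\item In Theorem~\ref{thm:sense}, if $\|x^\star\|\le r_0$, then $\fn{q(x)-M^\star}\le2\nu/(1-3\delta)+\gamma$. Here $\ell_0=1/(1-3\delta)$.
\item On the event of Theorem~\ref{thm:bit}, if $\|x^\star\|\le r_0$, then $\fn{q(x)-M^\star}^2\le C_\beta(\omega^2+t)/m+\gamma$. Here $\ell_0=C_\beta m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\lambda$ inverse polynomial, so that the term $\lambda r_0^2$ uses at most half of the error budget. Choose a polynomial $B$ with $B^2>r_0^2+f(q(x_0))/\lambda$, and with $B\ge C_\beta r_0$ in case 3. Since $f\ge0$, the sublevel set lies in the open ball of radius $B$. Now choose $\epsilon$ inverse polynomial, so that the relevant theorem gives the claim at every $(\epsilon,B)$-critical point.

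It remains to bound $\rho$. With $Z$ as in \eqref{eq:deriv},
\[
\nabla^3F(x)[\Delta,\Delta,\Delta]=\nabla^3f(M)[Z,Z,Z]+6\la Z,\cH(q(\Delta))\ra .
\]
For unit $\Delta$, the matrices $Z$ and $q(\Delta)$ lie in $\cC$ and have norms at most $2NB$ and $N$. This settles case 1, and also case 2 by Cauchy--Schwarz and RIP. In case 3, Lemma~\ref{lem:conc} at $M=0$ gives $\frac1m\sum_i\la A_i,Z\ra^2\le\frac32\fn Z^2$ on $\cC$. This bounds the second term in the same way, and bounds the first by $O(\sqrt m)\fn Z^3$. So $\rho$ is polynomial, and an inverse polynomial $\eta$ suffices.
\end{proof}

\section{Conclusions}

The benign landscape of matrix factorization follows from closure under commutators, and it extends quantitatively to every moment map. A convex loss whose Hessian shares the symmetry may be arbitrarily ill conditioned. For sensing losses, a restricted isometry constant below $1/3$ suffices, and this is sharp over the class.

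Our condition is sufficient, and we do not claim that it is necessary. The exponents in Definition~\ref{def:crit} and the dependence on $\beta$ in Theorem~\ref{thm:bit} are not optimized. We have not treated matrix completion, robust PCA or general weighted factorization, whose analyses rely on incoherence. Finding the right notion of incoherence for a general moment map is a natural next problem.

\appendix

\section{Proofs for Compatible Losses}\label{app:frame}

\subsection{Rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use the standard device of clustering eigenvalues, taking care to stay inside $\fp$. By \eqref{eq:equiv} and \eqref{eq:deriv},
\[
\fn{[R,M]}\le2N\|\pi(R)x\|\le Ns^7 .
\]
For any $A\in\fp$, the self-adjoint operator $[A,[A,\cdot]]$ on $\R^{d\times d}$ preserves $\fp$. Its spectral projections are polynomials in it, so they preserve $\fp$ too.

\emph{Rounding $R$.} Put $t=Ns^4$. Work in an eigenbasis of $M$, with eigenvalues $\sigma_i$. Obtain $\tR$ from $R$ by deleting the entries $R_{ij}$ with $|\sigma_i-\sigma_j|>t$. This is a spectral projection of $[M,[M,\cdot]]$, so $\tR\in\fp$. Also $\fn{R-\tR}\le\fn{[R,M]}/t\le s^3$.

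\emph{Rounding $M$.} Cut the sorted list of the $\sigma_i$ into clusters at every gap larger than $t$. Then $\tR$ is block diagonal with respect to the clusters. A cluster of diameter $D$ has an endpoint of absolute value at least $D/2$. At least $D/(4t)$ of its members lie within $D/4$ of that endpoint, and each has absolute value at least $D/4$. Therefore $D^2/(16t)\le\|M\|_*\le N$, which gives $D\le4Ns^2$.

Replace each eigenvalue of $M$ by the midpoint of its cluster. The resulting matrix $\bar M$ commutes with $\tR$, and $\|M-\bar M\|\le2Ns^2$. It need not lie in $\fp$, so we use it only for comparison. Let $\mathcal P(A)=\sum_j\Pi_jA\Pi_j$, where the $\Pi_j$ are the eigenprojections of $\tR$. This is the projection onto the kernel of $[\tR,[\tR,\cdot]]$. It preserves $\fp$, fixes $\bar M$, and does not increase the spectral or nuclear norm. So $\tM=\mathcal P(M)\in\fp$ commutes with $\tR$, and
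\[
\|M-\tM\|\le2\|M-\bar M\|\le4Ns^2,\qquad
\fn{M-\tM}^2\le\|M-\tM\|\,\|M-\tM\|_*\le8N^2s^2 .
\]
Also $\|\pi(\tR)x\|\le s^7+Ns^3$. Since $Ns=c_0\tau$, all inequalities in \eqref{eq:close} hold strictly. Choose a maximal commuting subspace $\fa$ containing $\tM$ and $\tR$. Perturb $\tM$ slightly within $\fa$ to make it regular.

\emph{The rounded loss.} Let $\tilde h=h+\frac\tau2\fn\cdot^2$, $G=\nabla\tilde h(\tM)$ and $\tilde\cH=\nabla^2\tilde h(\tM)$. Invariance of $\tilde h$ implies $\nabla\tilde h(e^K\tM e^{-K})=e^KGe^{-K}$ for $K\in\fk$. Differentiating the invariance and this identity gives
\[
\la G,[K,\tM]\ra=0,\qquad\tilde\cH([K,\tM])=[K,G]\qquad(K\in\fk).
\]
The first equation says $[G,\tM]=0$, so $G\in\fa$. By \eqref{eq:root}, the second says that for $E\in\fg_\alpha$ the matrix $E+E^\top$ is an eigenvector of $\tilde\cH$ with eigenvalue $h_\alpha=\alpha(G)/\alpha(\tM)$. This eigenvalue is positive because $\tilde\cH\succeq\tau I$.

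Perturb $\tR$ slightly within $\fa$ so that $\tY=G-\tR$ is regular. Then $\nabla\tilde f(\tM)=\tR$, and \eqref{eq:eig} holds. Finally $\fn\tM\le2N$, so the smoothness assumptions give
\[
\cH+(\tau-3c_0\tau)I\preceq\tilde\cH\preceq(1+\tau)I .\qedhere
\]
\end{proof}

\subsection{Direction of Improvement}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
All sums are over $\alpha\in\mathcal I$. Put $S_\alpha=E_\alpha+E_\alpha^\top$ and $r_\alpha=-\alpha(\tR)>\tau$. The set $\mathcal I$ contains no pair of opposite roots. Hence the $S_\alpha$ are mutually orthogonal, so are the $E_\alpha-E_\alpha^\top$, and $\fn{E_\alpha-E_\alpha^\top}=\fn{S_\alpha}$. Define
\[
S=\sum S_\alpha,\qquad T=[K,\tR],\qquad\tZ=S+[K,\tM],\qquad z=\fn\tZ .
\]
By \eqref{eq:root} and \eqref{eq:eig},
\[
T=\sum\frac{h_\alpha r_\alpha}{\alpha(\tY)}S_\alpha,\qquad
\tZ=\sum\Big(1-\frac{h_\alpha\alpha(\tM)}{\alpha(\tY)}\Big)S_\alpha=\sum\frac{r_\alpha}{\alpha(\tY)}S_\alpha .
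\]
Consequently
\begin{equation}\label{eq:key}
T=\tilde\cH(\tZ),\qquad\la S,T\ra\ge0,\qquad\tau\fn K\le\fn T\le2z .
\end{equation}
In particular, $\|\pi(K)\|$ and $\|\Delta\|$ are both at most $2N(1+z)/\tau$.

\emph{An exact formula.} Let $S'=q(v,x)+q(x,v)$. By \eqref{eq:equiv}, the matrix $Z$ in \eqref{eq:deriv} is $S'+[K,M]$. Using $\pi(\tR)\pi(K)=\pi(K)\pi(\tR)-\pi(T)$, we get
\begin{align*}
2\Delta^\top\pi(\tR)\Delta
&=2v^\top\pi(\tR)v+2(v+\Delta)^\top\pi(\tR)\pi(K)x\\
&=2v^\top\pi(\tR)v-\la S'+Z,T\ra+2(v+\Delta)^\top\pi(K)\pi(\tR)x .
\end{align*}
Therefore
\begin{align}
\Delta^\top\nabla^2F(x)\Delta={}&2v^\top\pi(\tR)v-\la S'+Z,T\ra+Z:\cH:Z\nonumber\\
&+2(v+\Delta)^\top\pi(K)\pi(\tR)x+2\Delta^\top\pi(R-\tR)\Delta .\label{eq:exact}
\end{align}

\emph{The errors.} By \eqref{eq:close}, each term in the second line of \eqref{eq:exact} has absolute value
\[
O\big(N^2(1+z)^2\tau^{-2}\cdot Ns^3\big)=O\big(c_0\tau(1+z)^2\big).
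\]
Next, $\|x-\tx\|\le\|\pi(\tR)x\|/\tau\le3Ns^3/\tau$. Since $S=q(v,\tx)+q(\tx,v)$, this gives
\[
\fn{S'-S}\le6N^2s^3/\tau=O(c_0\tau),
\]
and hence
\[
\fn{Z-\tZ}\le\fn{S'-S}+2\fn K\|M-\tM\|=O(c_0\tau(1+z)).
\]
We have $\fn T\le2z$ and $\|\cH\|\le1$. So replacing $S',Z$ by $S,\tZ$ in the first line of \eqref{eq:exact} also costs $O(c_0\tau(1+z)^2)$.

\emph{The main term.} After this replacement, \eqref{eq:key} turns the first line into
\[
2v^\top\pi(\tR)v-\la S,T\ra-\tZ:(\tilde\cH-\cH):\tZ
\le-4\tau-\frac\tau2z^2\le-\frac\tau4(1+z)^2 .
\]
Here we used $v\perp V_+$ and $\tilde\cH-\cH\succeq\frac\tau2I$. For small enough $c_0$ we conclude that $\Delta^\top\nabla^2F(x)\Delta\le-\frac\tau8(1+z)^2$. This forces $\Delta\ne0$, and the bound $\|\Delta\|\le2N(1+z)/\tau$ finishes the proof.
\end{proof}

\subsection{Certificate of Optimality}

We use one consequence of Chevalley's theorem \cite{Mumford}. If a polynomial map $\C^k\to\C^n$ has surjective differential at some point, then its image contains a nonempty Zariski open set, and so is dense in the Euclidean topology.

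\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $W=q(y)$. A subscript $\C$ denotes complexification. Extend $\pi$ complex linearly to $\fg_\C$. Then $\pi(A^*)=\pi(A)^*$ and $y^\top\pi(A)y=\tr(WA)$ for all $A\in\fg_\C$.

For $A\in\fu_\C$, the matrix $\pi(A)$ strictly lowers the eigenvalues of $\pi(\tY)$, so it is nilpotent. Hence $(A,u)\mapsto e^{\pi(A)}u$ is a polynomial map from $\fu_\C\times(V_+)_\C$ to $\C^n$. By \eqref{eq:span}, its differential at $(0,\tx)$ is surjective. Its image is therefore dense.

We claim that for each $y'=e^{\pi(A)}u$ in this image there is $R'\in\fg_\C$, unitarily similar to $\tR$, with
\begin{equation}\label{eq:two}
y'^*\pi(R')y'\ge-2\tau\|y'\|^2,\qquad\tr(WR')\le\tr(W\tR).
\end{equation}
The lemma follows by letting $y'\to y$. Indeed, the matrices $R'$ stay bounded, so $y'^*\pi(R')y'-\tr(WR')\to0$.

\emph{Constructing $R'$.} We construct a QR factorization of $e^A$ that is compatible with $\pi$. For $X\in\fg_\C$, let $X_-$ be its component in the root spaces with $\alpha(\tR)<0$, and put $\Gamma(X)=X_--X_-^*$. This matrix is skew-Hermitian, and $X-\Gamma(X)$ has components only where $\alpha(\tR)\ge0$. Solve
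\[
\dot X=[X,\Gamma(X)],\qquad X(0)=A
\]
in $\fg_\C$. The Frobenius norm is conserved, so the solution exists for all $t$. Write $\Gamma_t=\Gamma(X(t))$. For each of the two representations $\rho\in\{\mathrm{id},\pi\}$, let $\Theta_\rho(t)$ be the unitary solution of $\dot\Theta_\rho=\Theta_\rho\,\rho(\Gamma_t)$ with $\Theta_\rho(0)=I$.

If $D(t)\in\fg_\C$ solves $\dot D=[D,\Gamma_t]$, then $\Theta_\rho\rho(D)\Theta_\rho^*$ has derivative zero, so
\begin{equation}\label{eq:conj}
\Theta_\rho(t)\,\rho(D(t))\,\Theta_\rho(t)^*=\rho(D(0)).
\end{equation}
Take the solution with $D(1)=\tR$, and set $R'=D(0)$. Then $\rho(R')=\Theta_\rho(1)\rho(\tR)\Theta_\rho(1)^*$ for both $\rho$.

Applying \eqref{eq:conj} with $D=X$ shows that $P_\rho(t)=\Theta_\rho(t)^*e^{t\rho(A)}$ satisfies
\[
\dot P_\rho=\rho(X-\Gamma(X))P_\rho,\qquad P_\rho(0)=I .
\]
Hence, for every $a$, the invertible matrix $P_\rho(t)$ preserves the sum of the eigenspaces of $\rho(\tR)$ with eigenvalue at least $a$. In particular $\Theta_\pi(1)^*y'=P_\pi(1)u\in(V_+)_\C$. This gives the first inequality in \eqref{eq:two}.

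\emph{The trace inequality.} This step follows the argument of Hersch and Zwahlen \cite{HZ}. In $\C^d$, let $\mathcal U_a$ be the sum of the eigenspaces of $\tR$ with eigenvalue at least $a$. The corresponding subspace for $R'$ is $\Theta_{\mathrm{id}}(1)\mathcal U_a=e^A\mathcal U_a$. Let $\mathcal L_b$ be the sum of the eigenspaces of $W$ with eigenvalue at most $b$. Since $W$ is aligned, $\alpha(W)\le0$ for every root occurring in $\fu$, so $e^A\mathcal L_b=\mathcal L_b$. Writing $\Pi$ for orthogonal projections, we have
\[
\tr(\Pi_{\mathcal L_b}\Pi_{e^A\mathcal U_a})\ge\dim(\mathcal L_b\cap e^A\mathcal U_a)
=\dim(\mathcal L_b\cap\mathcal U_a)=\tr(\Pi_{\mathcal L_b}\Pi_{\mathcal U_a}).
\]
The last equality holds because $W$ and $\tR$ commute. For large $\Lambda$,
\[
W=\Lambda I-\int_{-\Lambda}^\Lambda\Pi_{\mathcal L_b}\,db,\qquad
R'-\tR=\int_{-\Lambda}^\Lambda(\Pi_{e^A\mathcal U_a}-\Pi_{\mathcal U_a})\,da .
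\]
Since $\tr(R'-\tR)=0$, integrating the previous inequality gives $\tr(W(R'-\tR))\le0$.
\end{proof}

\section{Proofs for One-Bit Sensing}\label{app:bit}

Let $\bar f=\E f$. For $g\sim\mathcal N(0,1)$ define
\[
a(r)=\E\psi''(rg),\qquad a_1(r)=\E[g^2\psi''(rg)],\qquad\mu=a_1(\beta+1)>0 .
\]
Gaussian integration by parts gives
\begin{equation}\label{eq:pop}
\nabla\bar f(M)=a(\fn M)M-a(\fn{M^\star})M^\star,\qquad(ra(r))'=a_1(r).
\end{equation}
At a point $M$ of norm $r$, the Hessian of $\bar f$ has eigenvalue $a_1(r)$ along $M$ and $a(r)$ on the orthogonal complement. The function $\psi''(u)=1/(4\cosh^2(u/2))$ decreases in $|u|$. So $a_1$ is decreasing, and $g^2$ and $\psi''(rg)$ have nonpositive covariance. Thus
\[
\mu\le a_1(r)\le a(r)\le\tfrac14\qquad(0\le r\le\beta+1).
\]
The next lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
There is a constant $C'_\beta$ with the following property. Let $t\ge1$, and suppose $\nu=C'_\beta\sqrt{(\omega^2+t)/m}$ is at most $\mu/8$. With probability at least $1-4e^{-t}$, for all $M,Z\in\cC$ with $\fn M\le\beta+1$,
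\[
|\la\nabla f(M)-\nabla\bar f(M),Z\ra|\le\nu\fn Z,\qquad
Z:\nabla^2f(M):Z\le\tfrac32a(\fn M)\fn Z^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Take $C_\beta$ large enough that Lemma~\ref{lem:conc} applies, and work on its event. Let $M=q(x)$ and $a^\star=a(\fn{M^\star})$.

We first show that $\fn M<\beta+1$. Otherwise put $Z=M/\fn M\in\cC$. By convexity of $f$, Lemma~\ref{lem:conc} and \eqref{eq:pop},
\[
\la\nabla f(M),Z\ra\ge\la\nabla f((\beta+1)Z),Z\ra
\ge(\beta+1)a(\beta+1)-a^\star\fn{M^\star}-\nu\ge\mu-\nu\ge\mu/2 .
\]
Hence $\la\nabla F(x),x\ra\ge2\la\nabla f(M),M\ra\ge\mu$. But $\|\nabla F(x)\|\|x\|\le B^4\epsilon\le1/C_\beta<\mu$, a contradiction.

Now write $a=a(\fn M)$ and take $y=\sqrt{a^\star/a}\,x^\star$. Then $\|y\|^2\le\|x^\star\|^2/(4\mu)\le B^2$. The matrix $W=q(y)$ satisfies $\nabla\bar f(M)=a(M-W)$. Put $D=\fn{M-W}$ and $\kappa=\lambda\|x^\star\|^2/(4\mu)+B^4\epsilon$. Lemma~\ref{lem:compare} with $Q=0$, $L=3a/2$ and $\ell=1$ gives
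\[
aD^2-\nu D\le\la\nabla f(M),M-W\ra\le\tfrac34aD^2+\kappa .
\]
Since $a\le1/4$, this implies $\fn{\nabla\bar f(M)}=aD\le4\nu+\sqrt\kappa$. The function $\bar f$ is $\mu$-strongly convex on the ball of radius $\beta+1$, and its gradient vanishes at $M^\star$. Therefore $\fn{M-M^\star}\le(4\nu+\sqrt\kappa)/\mu$, which is the claim.
\end{proof}

\section{Concentrations}\label{app:conc}

We use the following bound for quadratic empirical processes \cite[Section 5]{Dirksen}. Let $\mathcal G$ be a class of functions with sub-Gaussian norm at most $\Lambda$, and let $\gamma_2$ be Talagrand's functional of $\mathcal G$ in the sub-Gaussian metric. For $m$ independent, identically distributed samples $X_i$ and $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:chain}
\sup_{\varphi\in\mathcal G}\Big|\frac1m\sum_i\varphi(X_i)^2-\E\varphi^2\Big|
=O\Big(\frac{\gamma_2^2}m+\frac{\Lambda\gamma_2}{\sqrt m}+\Lambda^2\sqrt{\frac tm}+\Lambda^2\frac tm\Big).
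\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Suppose $\phi(u,z,b)$ is $\Lambda$-Lipschitz in $(u,z)$ and $|\phi(0,0,b)|\le\Lambda$. Consider the functions
\[
(A,b)\mapsto\phi(\la A,M\ra,\la A,Z\ra,b),\qquad(M,Z)\in(\beta+1)\cC_1\times\cC_1 .
\]
Their sub-Gaussian norms are $O(\Lambda(\beta+1))$. Their sub-Gaussian distances are at most $O(\Lambda)$ times the Euclidean distances between the indices. By the majorizing measure theorem \cite{Talagrand}, $\gamma_2=O(\Lambda(\beta+1)\omega)$. If $\Lambda$ depends only on $\beta$ and $C'_\beta$ is large enough, the right side of \eqref{eq:chain} is therefore at most $\nu$. We apply this to four functions $\phi$ and take a union bound.

For the gradient, take $\phi_\pm=\psi'(u)-b\pm z$. The first claim follows from $(\psi'(u)-b)z=(\phi_+^2-\phi_-^2)/4$ and homogeneity in $Z$.

For the Hessian, choose $\theta=\theta(\beta)$ such that $\E(|g|-\theta/2)_+^2\le\mu/4$. Take
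\[
\phi_1=\sqrt{\psi''(u)}\,\min\{|z|,\theta\},\qquad\phi_2=(|z|-\theta/2)_+ .
\]
Both are Lipschitz, with constants depending only on $\beta$. Since $\psi''\le1/4$, we have $\psi''(u)z^2\le\phi_1^2+\phi_2^2$. For $\fn Z=1$,
\[
\E\phi_1^2\le Z:\nabla^2\bar f(M):Z\le a(\fn M),\qquad\E\phi_2^2\le\mu/4 .
\]
Hence $Z:\nabla^2f(M):Z\le a(\fn M)+\mu/4+2\nu\le\frac32a(\fn M)$.
\end{proof}

\end{document}
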